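\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\p}{\partial}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\rot}{\operatorname{\mathbf{rot}}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\vr}{\varrho}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\begin{document}
\title{\textbf{Generic Failure of the One-Time Unique Continuation Estimate and of the Spectral Inequality for 2-D Stokes Equations with Variable Density}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Zhang proved a H\"older estimate that recovers a planar Stokes flow from its values on an open set at one time. We show that this estimate, and the Lebeau--Robbiano spectral inequality, are destroyed by arbitrarily small smooth changes of the density. Let $\Omega$ be a bounded, simply connected planar $C^3$ domain and let $\omega\Subset\Omega$ be open and nonempty. For a $C^\infty$-dense set of positive densities, a nonzero finite sum of Stokes eigenfields vanishes on $\omega$. For a generic density, unique continuation at one time holds, but any modulus of continuity or spectral bound prescribed in advance fails. These results cover zero-vorticity slip, Navier slip with positive friction, and no-slip. Under zero-vorticity slip, observability from time sets of positive measure and the bang-bang property remain true for every smooth positive density.
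\end{abstract}

\noindent\textbf{Keywords.} Stokes equations, variable density, unique continuation estimate, spectral inequality, counterexample

\medskip
\noindent\textbf{AMS Subject Classifications.} 35B60, 35Q30, 35P05, 93B07

\section{Introduction and Main Results}

Throughout, $\Omega\subset\mathbb{R}^2$ is a bounded, simply connected domain of class $C^3$, with outer unit normal $\bn$ and unit tangent $\boldsymbol\tau$. Linearizing the equations of a nonhomogeneous incompressible fluid at a state of rest with density $\vr=\vr(x)>0$ gives
\begin{equation}\label{stokes}
\begin{cases}
\vr\,\bu_t-\Delta\bu-\nabla p=0,\quad \dv\bu=0&\text{in }\Omega\times(0,\infty),\\
\bu\cdot\bn=0&\text{on }\p\Omega\times(0,\infty).
\end{cases}
\end{equation}
We complete \eqref{stokes} with one of the boundary conditions
\[
\text{(S)}\ \rot\bu=0,\qquad
\text{(N)}\ 2(\mathbb{D}\bu\,\bn)\cdot\boldsymbol\tau+\sigma\,\bu\cdot\boldsymbol\tau=0,\qquad
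\text{(D)}\ \bu\cdot\boldsymbol\tau=0.
\]
Here $\rot\bu=\p_1u_2-\p_2u_1$, $\mathbb{D}\bu$ is the symmetric gradient, and $\sigma>0$ is a constant. Let $\lambda_j$ and $\mathbf{e}_j$ be the eigenvalues and eigenfields, so that $-\Delta\mathbf{e}_j-\nabla p_j=\lambda_j\vr\,\mathbf{e}_j$. Set $\mathbf{E}_\Lambda=\operatorname{span}\{\mathbf{e}_j:\lambda_j<\Lambda\}$.

For $\vr\equiv1$ and condition (S), Liu and Zhang \cite{LZ} proved two estimates on every nonempty open set $\omega\subset\Omega$. The first is
\begin{equation}\label{onetime}
\|\bu(T)\|_{L^2(\Omega)}\leq\big(Ne^{N/T}\|\bu(T)\|_{L^2(\omega)}\big)^{\alpha}\|\bu(0)\|_{L^2(\Omega)}^{1-\alpha},
\end{equation}
with some $\alpha\in(0,1)$. From it they deduced, for each $E\subset(0,T)$ of positive measure,
\begin{equation}\label{obs}
\|\bu(T)\|_{L^2(\Omega)}\leq N\int_E\|\bu(t)\|_{L^2(\omega)}\,dt.
\end{equation}
By the argument of \cite[Theorem 2.1]{PWX}, the estimate \eqref{onetime} for all $T>0$ is equivalent to the spectral inequality
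\begin{equation}\label{spectral}
\|\bv\|_{L^2(\Omega)}\leq Ne^{N\sqrt\Lambda}\|\bv\|_{L^2(\omega)},\qquad \bv\in\mathbf{E}_\Lambda,\ \Lambda>0.
\end{equation}

For scalar equations, estimates of this kind are robust. They go back to Lebeau and Robbiano \cite{LR} and to Phung and Wang \cite{PW}, and they hold for $\vr y_t-\Delta y=0$ with any positive Lipschitz density \cite{BM}. For the Stokes system with $\vr\equiv1$ and condition (D) in smooth domains, \eqref{spectral} was proved by Chaves-Silva and Lebeau \cite{CL}. It was extended to measurable sets in \cite{CSZ} and to partial observation in \cite{CFS}; see \cite{LRR} for observability under other boundary conditions. A Carleman estimate for the planar system with variable density is proved in \cite{BEG}. On the negative side, Fu, Wang, Yu and Zhu \cite{FWYZ} showed that one-time estimates can fail for strongly coupled parabolic systems when only one component is observed.

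To our knowledge, it has not been decided whether \eqref{onetime} and \eqref{spectral} extend to the Stokes system with a smooth variable density. We show that they do not, although the system is autonomous and self-adjoint and the whole velocity is observed. Moreover, failure is the typical case.

Let $C^\infty(\overline\Omega)$ be the Fr\'echet space of functions whose derivatives of all orders are bounded in $\Omega$, and put
\[
\mathcal{P}=\{\vr\in C^\infty(\overline\Omega):\min_{\overline\Omega}\vr>0\}.
\]
This is a Baire space. Initial data are taken in $L^2_\sigma(\Omega)$, the space of square integrable divergence-free fields tangent to $\p\Omega$. The letter $N$ denotes positive constants that may change from line to line.

\begin{theorem}\label{dense}
Impose {\rm(S)}, {\rm(N)} or {\rm(D)}, and let $\omega\Subset\Omega$ be open. For a dense set of $\vr\in\mathcal{P}$, there is a finite linear combination $\bv$ of eigenfields such that
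\[
\bv=0\ \text{ in }\omega,\qquad \bv\not\equiv0\ \text{ in }\Omega.
\]
For such $\vr$ and every $T>0$, some solution of \eqref{stokes} satisfies $\bu(T)=\bv$. Every neighborhood of the constant $1$ in $\mathcal{P}$ contains such a density that equals $1$ near $\p\Omega$.
\end{theorem}

\begin{theorem}\label{generic}
Impose {\rm(S)}, {\rm(N)} or {\rm(D)}. Let $F:[1,\infty)\to(0,\infty)$ be any function. Let $\Theta:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\Theta(0)=0$. There is a dense $G_\delta$ subset of $\mathcal{P}$, depending on $F$ and $\Theta$, whose elements have the following properties for every nonempty open $\omega\Subset\Omega$ and every $T>0$.

\noindent$(i)$ There are $\Lambda_n\to\infty$ and $\bv_n\in\mathbf{E}_{\Lambda_n}$ with
\[
\|\bv_n\|_{L^2(\Omega)}>F(\Lambda_n)\|\bv_n\|_{L^2(\omega)}.
\]
$(ii)$ There is no $N$ such that all solutions with $\|\bu(0)\|_{L^2(\Omega)}\leq1$ satisfy
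\[
\|\bu(T)\|_{L^2(\Omega)}\leq N\,\Theta\big(\|\bu(T)\|_{L^2(\omega)}\big).
\]
$(iii)$ If a solution satisfies $\bu(T)=0$ in $\omega$, then $\bu\equiv0$.
\end{theorem}

The second estimate of Liu and Zhang behaves differently.

\begin{theorem}\label{positive}
Impose {\rm(S)}. Let $\vr\in\mathcal{P}$, let $\omega\subset\Omega$ be open and nonempty, and let $E\subset(0,T)$ have positive measure. Then \eqref{obs} holds with $N=N(\Omega,\omega,\vr,E,T)$. If $E=(0,T)$ and $T\leq1$, the constant is at most $N_0e^{N_0/T}$, where $N_0=N_0(\Omega,\omega,\vr)$.
\end{theorem}

The counterexample comes from the pressure. If $\bu(T)=0$ in $\omega$, then the equation gives $\vr\,\bu_t(T)=\nabla p$ there, and this field need not vanish. It is the analogue of Serrin's potential flows \cite{Se}. The proof of Theorem \ref{dense} has three steps. $(a)$ We find a smooth field that vanishes near $\overline\omega$ but whose acceleration has no zero there. $(b)$ We approximate this acceleration by a finite sum of eigenfields, and restore the exact vanishing by solving a transport equation for the density. $(c)$ Since the eigenfields depend on the density, we close the construction with Schauder's fixed point theorem.

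We add three comments.
\begin{itemize}
\item With $F(\Lambda)=e^\Lambda$ and $\Theta(s)=1/\log(e+1/s)$, Theorem \ref{generic} shows that the densities satisfying \eqref{onetime} or \eqref{spectral} for even one $\omega\Subset\Omega$ form a meagre set. Part $(iii)$ shows that ``dense'' cannot be replaced by ``generic'' in Theorem \ref{dense}.
\item Step $(a)$ uses the duality method of Lax and Malgrange for Runge approximation. Reading an elliptic equation as a transport equation for its coefficient is a known device in inverse problems \cite{R}. Theorem \ref{positive} is a complement obtained with established tools: Carleman estimates as in \cite{FI,BEG}, and time analyticity with telescoping series as in \cite{PW,AEWZ,WZ}.
\item Our counterexamples concern the plane, one observation time, and sets $\omega\Subset\Omega$. We make no claim about several observation times or about sets $\omega$ that reach $\p\Omega$.
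\end{itemize}

Section 2 collects preliminaries. Theorems \ref{dense} and \ref{generic} are proved in Section 3, and Theorem \ref{positive} in Section 4. Section 5 treats control problems. Three auxiliary lemmas are proved in the Appendix.

\section{Some Preliminaries}

Since $\Omega$ is simply connected, $\curl\psi=(\p_2\psi,-\p_1\psi)$ defines an isometry from $H^1_0(\Omega)$, with norm $\|\nabla\psi\|_{L^2(\Omega)}$, onto $L^2_\sigma(\Omega)$ \cite[Lemma 2.3]{LZ}. We work with stream functions.

Let $V=H^2(\Omega)\cap H^1_0(\Omega)$ in cases (S) and (N), and $V=H^2_0(\Omega)$ in case (D). In cases (S) and (D), set $a(\psi,\eta)=\int_\Omega\Delta\psi\,\Delta\eta\,dx$. In case (N), set
\[
a(\psi,\eta)=2\int_\Omega\mathbb{D}\curl\psi:\mathbb{D}\curl\eta\,dx+\sigma\int_{\p\Omega}\p_n\psi\,\p_n\eta\,ds.
\]
The form $a$ is coercive on $V$, by elliptic regularity or Korn's inequality. In all three cases it equals $\int_\Omega\Delta\psi\,\Delta\eta\,dx$ when one argument has compact support.

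Define $G:H^{-1}(\Omega)\to V$ by $a(Gf,\eta)=\langle f,\eta\rangle$ for all $\eta\in V$. Then $\Delta^2Gf=f$, and $G\Delta^2\psi=\psi$ for compactly supported $\psi\in H^4(\Omega)$. For $O\Subset O'\Subset\Omega$ and $j\geq-1$, interior regularity gives
\begin{equation}\label{interior}
\|Gf\|_{H^{j+4}(O)}\leq N\big(\|f\|_{H^j(O')}+\|f\|_{H^{-1}(\Omega)}\big).
\end{equation}
For $\vr\in C(\overline\Omega)$, put
\[
M_\vr\phi=-\dv(\vr\nabla\phi),\qquad K_\vr=GM_\vr.
\]
Both operators depend linearly on $\vr$.

If $\min\vr>0$, then $M_\vr:H^1_0(\Omega)\to H^{-1}(\Omega)$ is an isomorphism, and $K_\vr$ is compact and injective on $H^1_0(\Omega)$. Also, $K_\vr$ is positive and self-adjoint for the product $\int_\Omega\vr\nabla\phi\cdot\nabla\eta\,dx$. Its orthonormal eigenfunctions satisfy $K_\vr\phi_j=\lambda_j^{-1}\phi_j$, and $\mathbf{e}_j=\curl\phi_j$. We write $\mathcal{S}_\vr$ for the space of \emph{finite} linear combinations of the $\phi_j$.

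The weak solutions of \eqref{stokes} are the fields $\bu=\curl\psi$ with
\begin{equation}\label{solution}
\psi(t)=\sum_jc_je^{-\lambda_jt}\phi_j=f_t(K_\vr)\psi(0),\qquad f_t(k)=e^{-t/k},\quad f_t(0)=0.
\end{equation}
The energy $\int_\Omega\vr|\bu(t)|^2dx$ is nonincreasing.

\begin{lemma}\label{continuity}
Let $f\in C([0,\infty))$. The map $\vr\mapsto f(K_\vr)$ is continuous from the positive functions in $C(\overline\Omega)$ to the bounded operators on $H^1_0(\Omega)$, with the operator norm. The map $(t,\vr)\mapsto f_t(K_\vr)$ is jointly continuous for $t>0$.
\end{lemma}
\begin{proof}
The first claim is clear for polynomials. It follows in general from the Weierstrass theorem and the bound
\[
\|f(K_\vr)\|\leq(\max\vr/\min\vr)^{1/2}\max_{[0,\|K_\vr\|]}|f|.
\]
The second claim follows because $t\mapsto f_t$ is continuous in the supremum norm for $t>0$.
\end{proof}

Let $X^j$ denote the Fr\'echet space $H^1_0(\Omega)\cap H^j_{loc}(\Omega)$. The next two lemmas are proved in the Appendix.

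\begin{lemma}\label{sums}
Let $m\geq3$ be an integer and let $\vr\in H^m(\Omega)$, with $\min\vr>0$. For $1\leq j\leq m+1$, the operator $K_\vr:X^j\to X^{j+2}$ is continuous, uniformly for $\vr$ in bounded subsets of $H^m(\Omega)$. Moreover, $\mathcal{S}_\vr\subset X^{m+3}$, and $\mathcal{S}_\vr$ is dense in $X^{m+2}$.
\end{lemma}

\begin{lemma}\label{hlemma}
Let $\vr_0\in C^\infty(\mathbb{R}^2)$ be positive. There is $h\in C^\infty(\mathbb{R}^2)$ such that $\dv(\vr_0\nabla h)=0$ in $\Omega$, $\inf_{\mathbb{R}^2}|\nabla h|>0$, and $\nabla h$ is bounded together with all its derivatives.
\end{lemma}

We shall use the following duality statement twice.

\begin{lemma}\label{dual}
Let $(\mathcal{A},\mathcal{G})$ be either $(\Delta^2,G)$ or $(M_\vr,M_\vr^{-1})$ with $\vr\in\mathcal{P}$. Let $O\Subset\Omega$ be open and let $\mu$ be a bounded linear functional on $H^k(O)$. Define a distribution $\eta$ by
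\[
\langle\eta,f\rangle=\mu\big((\mathcal{G}f)|_O\big),\qquad f\in C_c^\infty(\Omega).
\]
Then $\langle\eta,\mathcal{A}f\rangle=\mu(f|_O)$ for all $f\in C_c^\infty(\Omega)$. In particular, $\mathcal{A}\eta=0$ in $\Omega\setminus\overline O$. Near $\p\Omega$, $\eta$ coincides with a function in $H^1_0(\Omega)$.
\end{lemma}
\begin{proof}
The identity follows from $\mathcal{G}\mathcal{A}f=f$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline O$. The function $w=\mathcal{G}((1-\chi)f)$ solves $\mathcal{A}w=0$ near $\overline O$. By interior regularity,
\[
|\langle(1-\chi)\eta,f\rangle|\leq N\|w\|_{H^k(O)}\leq N\|w\|_{L^2(\Omega)}\leq N\|f\|_{H^{-1}(\Omega)}.
\]
Hence $(1-\chi)\eta\in H^1_0(\Omega)$.
\end{proof}

\section{Failure of the Unique Continuation Estimates}

We fix the following objects until the end of the proof of Theorem \ref{dense}.

Let $D\Subset D'\Subset\Omega$ be the images of two concentric discs under a Riemann map of the unit disc onto $\Omega$, chosen so that $\omega\subset D$. Both domains are smooth, and $\Omega\setminus\overline D$ and $\Omega\setminus\overline{D'}$ are connected. Let $m\geq3$ be an integer.

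Let $\vr_0=e^P$, where $P$ is a real polynomial. These densities are dense in $\mathcal{P}$, because elements of $C^\infty(\overline\Omega)$ extend smoothly to $\mathbb{R}^2$. Let $h$ be given by Lemma \ref{hlemma}. Since $\vr_0$ is analytic, $h$ is analytic in $\Omega$.

Finally, take three discs $B_0,B_1,B_2\Subset\Omega\setminus\overline{D'}$ with disjoint closures. Choose $\beta\in C_c^\infty(\Omega\setminus\overline{D'})$ with $\beta=0$ on $B_0$, $\beta=x_1$ on $B_1$ and $\beta=x_2$ on $B_2$. For an arbitrary $\varepsilon>0$, set
\[
\vr_1=\vr_0e^{\varepsilon\beta}.
\]

\begin{lemma}\label{runge}
For each $\delta>0$, there is $\phi_*\in H^1_0(\Omega)\cap C^\infty(\Omega)$ such that
\[
K_{\vr_1}\phi_*=0\ \text{ in }D',\qquad\|\phi_*-h\|_{H^{m+2}(D')}<\delta.
\]
\end{lemma}
\begin{proof}
Put $U=\Omega\setminus\overline{D'}$. If $\psi\in C_c^\infty(U)$ and $\phi=M_{\vr_1}^{-1}\Delta^2\psi$, then $\phi$ is smooth in $\Omega$, and $K_{\vr_1}\phi=\psi$ vanishes in $D'$. By the Hahn--Banach theorem, it suffices to show that $\mu(h)=0$ for every bounded functional $\mu$ on $H^{m+2}(D')$ that annihilates all these $\phi$.

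Let $\eta$ be given by Lemma \ref{dual} with $\mathcal{A}=M_{\vr_1}$. Our assumption says that $\Delta^2\eta=0$ in $U$. Thus $\eta$ is analytic in $U$. We also have $M_{\vr_1}\eta=0$ in $U$, that is,
\[
\Delta\eta+\nabla P\cdot\nabla\eta=-\varepsilon\nabla\beta\cdot\nabla\eta\quad\text{in }U.
\]
The left side is analytic and vanishes on $B_0$, so it vanishes on the connected set $U$. It follows that $\p_i\eta=0$ on $B_i$, and hence on $U$, for $i=1,2$. So $\eta$ is constant on $U$. The constant is zero, because $\eta$ has zero trace on $\p\Omega$.

Thus $\eta$ is supported in $\overline{D'}$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline{D'}$. Since $\vr_1=\vr_0$ near $\overline{D'}$, the function $M_{\vr_1}(\chi h)$ vanishes near $\overline{D'}$. Therefore $\mu(h)=\langle\eta,M_{\vr_1}(\chi h)\rangle=0$.
\end{proof}

Next we treat the density as the unknown. Functions in $H^m_0(D')$ are extended by zero. For $\phi\in H^{m+2}(D')$ and $b\in H^m_0(D')$, define
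\[
L_\phi b=(GM_b\phi)|_D.
\]
We write $Y=H^{m+4}(D)$.

\begin{lemma}\label{range}
The space $\{L_hb:b\in C_c^\infty(D')\}$ is dense in $Y$.
\end{lemma}
\begin{proof}
Suppose that $\mu\in Y^*$ annihilates this space, and let $\eta$ be given by Lemma \ref{dual} with $\mathcal{A}=\Delta^2$. For $b\in C_c^\infty(D')$,
\[
0=\langle\eta,M_bh\rangle=\langle\nabla h\cdot\nabla\eta,b\rangle.
\]
So $\nabla h\cdot\nabla\eta=0$ in $D'$. On the connected set $\Omega\setminus\overline D$, both $h$ and the biharmonic function $\eta$ are analytic. Hence $\nabla h\cdot\nabla\eta=0$ in all of $\Omega$.

Near $\p\Omega$, $\eta$ agrees with an $H^1_0(\Omega)$ function. Its extension by zero therefore satisfies the same equation in $\mathbb{R}^2$. The support of this extension is compact and invariant under the flow of $\nabla h$. Since $h$ tends to infinity along every orbit, the support is empty.

Consequently $\mu(f|_D)=\langle\eta,\Delta^2f\rangle=0$ for all $f\in C_c^\infty(\Omega)$. These restrictions are dense in $Y$, so $\mu=0$.
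\end{proof}

\begin{prop}\label{inverse}
There are $\delta,N_1>0$ and, for each $\phi$ in
\[
\mathcal{U}=\{\phi\in H^{m+2}(D'):\|\phi-h\|_{H^{m+2}(D')}<2\delta\},
\]
a linear operator $R_\phi:Y\to H^m_0(D')$ with the following properties.

\noindent$(i)$ $L_\phi R_\phi g=g$ and $\|R_\phi g\|_{H^m}\leq N_1\|g\|_Y$ for all $g\in Y$.

\noindent$(ii)$ The map $(\phi,g)\mapsto R_\phi g$ is continuous from $\mathcal{U}\times Y$ to $L^2(D')$.

\noindent$(iii)$ If $j\geq m$, $\phi\in\mathcal{U}\cap H^{j+2}(D')$ and $g\in H^{j+4}(D)$, then $R_\phi g\in H^j_0(D')$.
\end{prop}
\begin{proof}
\emph{Step 1. A transport equation.} Choose $\chi_1,\chi_2,\chi_3\in C_c^\infty(D')$ such that $\chi_1=1$ near $\overline D$ and $\chi_{i+1}=1$ near the support of $\chi_i$. Let $\mathcal{E}$ be Stein's extension operator, which is bounded from $H^j(D)$ to $H^j(\mathbb{R}^2)$ for every $j$. For $\phi\in\mathcal{U}$, define on $\mathbb{R}^2$ the field
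\[
\bX=\nabla\big(h+\chi_3(\phi-h)\big).
\]
Put $c=\inf|\nabla h|$. If $\delta$ is small, then $\bX\cdot\nabla h\geq c^2/2$ on $\mathbb{R}^2$. Fix $s_*>2c^{-2}\operatorname{osc}_{\overline\Omega}h$. Every orbit of $\bX$ that starts in $\overline\Omega$ lies outside $\overline\Omega$ at time $s_*$.

Given $g\in Y$, solve
\begin{equation}\label{transport}
\p_s\gamma+\dv(\gamma\bX)=0\ \text{ in }\mathbb{R}^2\times(0,s_*),\qquad\gamma(0)=\Delta^2(\chi_1\mathcal{E}g).
\end{equation}
For $j\geq m$, the usual $H^j$ energy estimate for \eqref{transport} gives
\begin{equation}\label{energy}
\sup_{0\leq s\leq s_*}\|\gamma(s)\|_{H^j(\mathbb{R}^2)}\leq N(j)\exp\big(N(j)\|\phi-h\|_{H^{j+2}(D')}\big)\|g\|_{H^{j+4}(D)},
\end{equation}
whenever the right side is finite. The support of $\gamma$ is carried by the flow of $\bX$, so $\gamma(s_*)=0$ in $\Omega$. Hence $w=-\int_0^{s_*}\gamma(s)\,ds$ satisfies
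\[
-\dv(w\bX)=\Delta^2(\chi_1\mathcal{E}g)\quad\text{in }\Omega.
\]

\emph{Step 2. An inverse up to a smoothing error.} Set $R^0_\phi g=\chi_2w$. By \eqref{energy}, $R^0_\phi:Y\to H^m_0(D')$ is bounded uniformly for $\phi\in\mathcal{U}$. Since $\bX=\nabla\phi$ on the support of $\chi_2$,
\[
M_{\chi_2w}\phi=\Delta^2(\chi_1\mathcal{E}g)-w\,\bX\cdot\nabla\chi_2.
\]
Applying $G$ and restricting to $D$, we obtain
\[
L_\phi R^0_\phi g=g+C_\phi g,\qquad C_\phi g=-G(w\,\bX\cdot\nabla\chi_2)|_D.
\]
Because $\nabla\chi_2=0$ near $\overline D$, the estimate \eqref{interior} gives
\begin{equation}\label{smoothing}
\|G(\mathbf{z}\cdot\nabla\chi_2)\|_{H^k(D)}\leq N(k)\|\mathbf{z}\|_{L^2(\Omega)}\quad\text{for all }k\text{ and all }\mathbf{z}\in L^2(\Omega).
\end{equation}
Thus $C_\phi$ is compact on $Y$ and takes values in $C^\infty(\overline D)$.

Let $\phi'\in\mathcal{U}$, with corresponding $\bX',\gamma',w'$. The difference $\gamma-\gamma'$ has zero initial value and solves the equation in \eqref{transport} with source $-\dv(\gamma'(\bX-\bX'))$. The $L^2$ energy estimate and \eqref{energy} give
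\[
\|w-w'\|_{L^2(\mathbb{R}^2)}\leq N\|\phi-\phi'\|_{H^{m+2}(D')}\|g\|_Y.
\]
Together with \eqref{smoothing}, this shows that $R^0_\phi:Y\to L^2(D')$ and $C_\phi:Y\to Y$ depend continuously on $\phi$ in operator norm.

\emph{Step 3. Removal of the error.} Approximate the compact operator $-C_h$ by an operator of finite rank, and apply Lemma \ref{range} to a basis of its range. This gives $\ell_1,\dots,\ell_n\in Y^*$ and $b_1,\dots,b_n\in C_c^\infty(D')$ such that $Jg=\sum_i\ell_i(g)b_i$ satisfies
\[
\|C_h+L_hJ\|_{\mathcal{L}(Y)}\leq1/4.
\]
Since $b_i$ is smooth, \eqref{interior} shows that $\phi\mapsto L_\phi b_i$ is bounded from $H^{j+2}(D')$ to $H^{j+4}(D)$ for every $j\geq m$. Hence $Q_\phi=C_\phi+L_\phi J$ depends continuously on $\phi$ in $\mathcal{L}(Y)$. After decreasing $\delta$, we have $\|Q_\phi\|_{\mathcal{L}(Y)}\leq1/2$ on $\mathcal{U}$. The operator
\[
R_\phi=(R^0_\phi+J)(I+Q_\phi)^{-1}
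\]
then satisfies $(i)$ and $(ii)$.

Under the hypotheses of $(iii)$, the function $\tilde g=(I+Q_\phi)^{-1}g$ equals $g-C_\phi\tilde g-L_\phi J\tilde g$, which belongs to $H^{j+4}(D)$. Now \eqref{energy} gives $R_\phi g=R^0_\phi\tilde g+J\tilde g\in H^j_0(D')$.
\end{proof}

The operator $R_\phi$ loses two derivatives with respect to $\phi$, while eigenfunctions are locally three derivatives smoother than the density. The remaining gain of one derivative closes the construction.

\begin{proof}[\bf Proof of Theorem \ref{dense}]
Take $\delta$ from Proposition \ref{inverse}, so small that $0\notin\mathcal{U}$. Take $\phi_*$ from Lemma \ref{runge} for this $\delta$. Let
\[
\mathcal{B}=\{b\in H^m_0(D'):\|b\|_{H^m}\leq r\},
\]
where $r>0$ is any number so small that $\vr_1+b\geq\vr_1/2$ for all $b\in\mathcal{B}$. This is a compact convex subset of $C(\overline\Omega)$, and on it the uniform and $L^2$ topologies agree. Let $Z$ be the Banach space $H^1_0(\Omega)\cap H^{m+2}(D')$.

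\emph{Step 1. A continuous choice of finite sums.} We claim that for every $\kappa>0$ there is a continuous map $\mathcal{B}\ni b\mapsto\phi_b\in Z$ such that
\begin{equation}\label{selection}
\phi_b\in\mathcal{S}_{\vr_1+b},\qquad\|\phi_b-\phi_*\|_Z<\kappa.
\end{equation}
Fix $b_0\in\mathcal{B}$. By Lemma \ref{sums}, there is $\varphi\in\mathcal{S}_{\vr_1+b_0}$ with $\|\varphi-\phi_*\|_Z<\kappa$. Choose $f\in C([0,\infty))$, vanishing near $0$, with $f(K_{\vr_1+b_0})\varphi=\varphi$.

For each $b\in\mathcal{B}$, the function $f(K_{\vr_1+b})\varphi$ belongs to $\mathcal{S}_{\vr_1+b}$. It depends continuously on $b$ in $H^1_0(\Omega)$, by Lemma \ref{continuity}. Write $f(k)=k^{m+2}\tilde f(k)$ with $\tilde f$ continuous. Lemmas \ref{continuity} and \ref{sums} then show that $f(K_{\vr_1+b})\varphi$ is bounded in $H^{m+3}(D')$, uniformly on $\mathcal{B}$. By interpolation, it is continuous in $b$ with values in $Z$. It therefore satisfies \eqref{selection} for $b$ near $b_0$.

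Cover $\mathcal{B}$ by finitely many such neighborhoods, and combine the corresponding maps with a partition of unity. For each fixed $b$, both conditions in \eqref{selection} are preserved under convex combinations. This proves the claim.

\emph{Step 2. The fixed point.} By Lemma \ref{runge},
\[
g_b:=(K_{\vr_1}\phi_b)|_D=\big(K_{\vr_1}(\phi_b-\phi_*)\big)|_D.
\]
Since $\vr_1$ is smooth, \eqref{interior} shows that $b\mapsto g_b\in Y$ is continuous and that $\|g_b\|_Y\leq N_2\kappa$, with $N_2$ independent of $\kappa$. Choose $\kappa<\delta$ with $N_1N_2\kappa\leq r$. Then $\phi_b|_{D'}\in\mathcal{U}$, and by Proposition \ref{inverse},
\[
b\longmapsto-R_{\phi_b}g_b
\]
is a continuous map of $\mathcal{B}$ into itself. By Schauder's theorem, it has a fixed point $b$.

Set $\vr=\vr_1+b$ and $\psi=K_\vr\phi_b$. Then $\psi\in\mathcal{S}_\vr$, and
\[
\psi|_D=g_b+L_{\phi_b}b=0.
\]
Also $\psi\neq0$, because $\phi_b\neq0$ and $K_\vr$ is injective.

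\emph{Step 3. Smoothness.} Suppose that $b\in H^j_0(D')$ for some $j\geq m$. Lemma \ref{sums}, with $j$ in place of $m$, gives $\phi_b\in X^{j+3}$. By \eqref{interior}, $g_b\in H^{j+5}(D)$. Proposition \ref{inverse}$(iii)$ now yields $b=-R_{\phi_b}g_b\in H^{j+1}_0(D')$. By induction, $\vr\in\mathcal{P}$.

\emph{Step 4. Conclusion.} The field $\bv=\curl\psi=\sum_jc_j\mathbf{e}_j$ is a nonzero finite sum that vanishes in $\omega$. The solution $\bu(t)=\sum_jc_je^{\lambda_j(T-t)}\mathbf{e}_j$ satisfies $\bu(T)=\bv$.

We have $\|\vr-e^{P+\varepsilon\beta}\|_{H^m(\Omega)}\leq r$, where $P$ and $m$ are arbitrary and $\varepsilon,r$ are arbitrarily small. So the densities obtained are dense in $\mathcal{P}$. Since $\vr=e^P$ near $\p\Omega$, the last assertion follows by taking $P=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{generic}]
Let $\omega_n\Subset\Omega$ be increasing open sets that exhaust $\Omega$. Let $\mathcal{O}_n$ be the set of $\vr\in\mathcal{P}$ with both of the following properties.
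\begin{itemize}
\item There are $\Lambda\geq n$ and $\bv\in\mathbf{E}_\Lambda$ with $\|\bv\|_{L^2(\Omega)}>F(\Lambda)\|\bv\|_{L^2(\omega_n)}$.
\item Some solution satisfies $\int_\Omega\vr|\bu(0)|^2dx<\min\vr$ and
\[
\|\bu(n)\|_{L^2(\Omega)}>n\,\Theta\big(\|\bu(n)\|_{L^2(\omega_n)}\big).
\]
\end{itemize}
By Theorem \ref{dense}, $\mathcal{O}_n$ is dense. It is open by Lemma \ref{continuity}. Indeed, for the second property we keep $\bu(0)$ fixed. For the first, write $\bv=\curl\psi$ and keep $\Lambda$ fixed. At a nearby density $\vr'$, use $\curl f(K_{\vr'})\psi$, where $f$ is continuous, $f=0$ on $[0,1/\Lambda]$, and $f(K_\vr)\psi=\psi$.

Let $\vr\in\bigcap_n\mathcal{O}_n$. Then $(i)$ holds, since $\omega\subset\omega_n$ for large $n$. The solution in the second property satisfies $\|\bu(t)\|_{L^2(\Omega)}\leq1$ for all $t\geq0$. Its translate $\bu(\cdot+n-T)$, for large $n$, gives $(ii)$.

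We turn to $(iii)$. First let $\vr=e^P$ with $P$ a polynomial. For a solution \eqref{solution}, set
\[
\Psi(x,s_1,s_2)=\sum_jc_je^{-\lambda_jT}e^{\sqrt{\lambda_j}(s_1+is_2)}\phi_j(x).
\]
The series converges in $H^1_0(\Omega)$, locally uniformly in $s\in\mathbb{R}^2$. Each term is harmonic in $s$, and $\Delta^2\phi_j=\lambda_jM_\vr\phi_j$. Hence
\[
\Delta_{x,s}^2\Psi+\p_{s_1}^2\dv_x(\vr\nabla_x\Psi)=0\quad\text{in }\Omega\times\mathbb{R}^2.
\]
This equation has analytic coefficients. It is elliptic, since its principal symbol is $(|\xi|^2+|\xi'|^2)^2+\vr\,(\xi_1')^2|\xi|^2$, where $(\xi,\xi')$ is dual to $(x,s)$. So $\Psi$ is analytic \cite[Theorem 8.6.1]{H}. In particular, $\bu(T)=\curl\Psi(\cdot,0)$ is analytic in $\Omega$.

Now let $B\Subset\Omega$ be a disc with rational center and radius. Let $\mathcal{Z}_{n,B}$ be the set of $\vr\in\mathcal{P}$ for which some solution and some $T\in[1/n,n]$ satisfy
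\[
\|\bu(0)\|_{L^2(\Omega)}\leq n,\qquad\|\bu(T)\|_{L^2(\Omega)}=1,\qquad\bu(T)=0\ \text{ in }B.
\]
This set is closed. Indeed, along a convergent sequence of such densities, we may assume that the times converge and the initial data converge weakly. The final states then converge strongly, by Lemma \ref{continuity} and the compactness of $f_T(K_\vr)$.

By analyticity, $\mathcal{Z}_{n,B}$ contains no density $e^P$, so it is nowhere dense. Outside all the sets $\mathcal{Z}_{n,B}$, the condition $\bu(T)=0$ in $\omega$ forces $\bu(T)=0$ in $\Omega$, and then $\bu\equiv0$ by \eqref{solution}. By Baire's theorem, $\bigcap_n\mathcal{O}_n\setminus\bigcup_{n,B}\mathcal{Z}_{n,B}$ is the required dense $G_\delta$ set.
\end{proof}

\section{Observability Estimates}

In this section we impose (S), and we fix $\vr\in\mathcal{P}$ and discs $\omega_0\Subset\omega_1\Subset\omega$.

We recall the Carleman estimate of Fursikov and Imanuvilov \cite[Chapter I]{FI}; see \cite{FZ,DOP} for the dependence on the length of the time interval. There is $d\in C^2(\overline\Omega)$ with $d>0$ in $\Omega$, $d=0$ on $\p\Omega$, and $\nabla d\neq0$ on $\overline\Omega\setminus\omega_0$. For $0<\delta\leq1$, put
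\[
\xi(t)=\frac{s\delta}{t(\delta-t)},\qquad\Phi(x,t)=\xi(t)\big(e^{\nu d(x)}-e^{2\nu\max d}\big).
\]
Note that $\xi\geq4s$. For each sufficiently large $\nu$, there are $s_0$ and $N$, independent of $\delta$, such that
\begin{equation}\label{carleman}
\int_0^\delta\!\!\int_\Omega e^{2\Phi}\big(\xi|\nabla z|^2+\xi^3z^2\big)\leq N\int_0^\delta\!\!\int_\Omega e^{2\Phi}|\vr z_t-\Delta z|^2+N\int_0^\delta\!\!\int_{\omega_1}e^{2\Phi}\xi^3z^2
\end{equation}
for all $s\geq s_0$ and $z\in C^1([0,\delta];H^2(\Omega)\cap H^1_0(\Omega))$.

We also need a real form of H\"ormander's weighted $\bar\p$ inequality, proved in the Appendix. Let $k_\Omega$ be the curvature of $\p\Omega$, taken positive for a disc.

\begin{lemma}\label{weighted}
For $\theta\in H^3(\Omega)\cap H^1_0(\Omega)$ and any $\Phi\in C^2(\overline\Omega)$,
\[
\int_\Omega e^{2\Phi}\Delta\Phi\,|\nabla\theta|^2dx+\int_{\p\Omega}e^{2\Phi}(k_\Omega-\p_n\Phi)|\nabla\theta|^2ds\leq\frac12\int_\Omega e^{2\Phi}|\Delta\theta|^2dx.
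\]
\end{lemma}

\begin{lemma}\label{cylinder}
For $t_0>0$ and $0<\delta\leq1$, every solution satisfies
\[
\|\bu(t_0+\delta)\|_{L^2(\Omega)}\leq Ne^{N/\delta}\sup_{[t_0,t_0+\delta]}\big(\|\bu_t\|_{L^2(\omega_1)}+\|\bu\|_{H^2(\omega_1)}\big),
\]
where $N=N(\Omega,\omega,\vr)$.
\end{lemma}
\begin{proof}
Under (S), $G$ is the square of the inverse of the Dirichlet Laplacian. Also $\psi=-K_\vr\psi_t$. By elliptic regularity, $\psi$ and $\zeta=-\Delta\psi$ are smooth functions of $t>0$ with values in $H^3(\Omega)\cap H^1_0(\Omega)$. The same is true of $\theta=\psi_t+\zeta/\vr$. From $\Delta^2\psi=\dv(\vr\nabla\psi_t)$, we get
\[
\vr\zeta_t-\Delta\zeta=\nabla\vr\cdot\nabla\psi_t,\qquad
\Delta\theta=-\vr^{-1}\nabla\vr\cdot\nabla\psi_t+2\nabla\vr^{-1}\cdot\nabla\zeta+\zeta\Delta\vr^{-1}.
\]
Consequently,
\begin{equation}\label{coupling}
|\vr\zeta_t-\Delta\zeta|+|\Delta\theta|\leq N\big(|\nabla\theta|+|\nabla\zeta|+|\zeta|\big).
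\end{equation}

Translate $t_0$ to $0$. Fix $\nu$ so large that $\Delta\Phi\geq\xi$ outside $\omega_0$. For large $s$, we have $\p_n\Phi\leq k_\Omega$ on $\p\Omega$. Lemma \ref{weighted} then gives, at each time,
\[
\xi\int_\Omega e^{2\Phi}|\nabla\theta|^2\leq N\int_\Omega e^{2\Phi}|\Delta\theta|^2+N\xi\int_{\omega_0}e^{2\Phi}|\nabla\theta|^2.
\]
Integrate this in time and add \eqref{carleman} for $z=\zeta$. By \eqref{coupling}, the integrals over $\Omega$ on the right are absorbed for a large $s$ independent of $\delta$. Thus
\[
\int_0^\delta\!\!\int_\Omega e^{2\Phi}\xi^3\zeta^2\leq N\int_0^\delta\!\!\int_{\omega_1}e^{2\Phi}\xi^3\big(\zeta^2+|\nabla\theta|^2\big).
\]
The weight $e^{2\Phi}\xi^3$ is at most $N$ everywhere, and at least $e^{-N/\delta}$ for $t\in[\delta/3,2\delta/3]$. Moreover,
\[
\|\bu(\delta)\|_{L^2(\Omega)}\leq N\|\bu(t)\|_{L^2(\Omega)}\leq N\|\zeta(t)\|_{L^2(\Omega)},\qquad 0\leq t\leq\delta.
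\]
Since $\zeta=\rot\bu$ and $|\nabla\psi_t|=|\bu_t|$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{positive}]
We use propagation of smallness in the following form \cite{V,AEWZ}. There are absolute constants $N$ and $\vartheta\in(0,1)$ such that, if $|g^{(k)}|\leq A\,k!\,(5/|I|)^k$ on an interval $I$ for all $k\geq0$, and $|E\cap I|\geq|I|/5$, then
\[
\sup_I|g|\leq NA^{1-\vartheta}\Big(\frac1{|I|}\int_{E\cap I}|g|\,dt\Big)^{\vartheta}.
\]

Let $0\leq t_1<t_2\leq T$, with $\delta=t_2-t_1\leq1$ and $|E\cap(t_1,t_2)|\geq\delta/3$. Put $I=[t_1+\delta/6,t_2]$ and
\[
A=\|\bu(t_1)\|_{L^2(\Omega)},\quad Q=\sup_I\|\bu\|_{L^2(\omega)},\quad W=\int_{E\cap(t_1,t_2)}\|\bu\|_{L^2(\omega)}\,dt.
\]
By \eqref{solution}, $\|\p_t^k\bu\|_{L^2(\Omega)}\leq NA\,k!\,(6/\delta)^k$ on $I$. Apply the quoted estimate to $g(t)=\int_\omega\bu(t)\cdot\mathbf{z}\,dx$, for unit vectors $\mathbf{z}\in L^2(\omega)$. This gives
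\[
Q\leq NA^{1-\vartheta}(W/\delta)^\vartheta.
\]
Since $\psi=K_\vr^2\psi_{tt}$, Lemma \ref{sums} gives $\|\bu\|_{H^4(\omega_1)}\leq N\|\bu_{tt}\|_{L^2(\Omega)}\leq N\delta^{-2}A$ on $I$. Interpolating in $t$ and in $x$, and using $Q\leq NA$, we find
\[
\sup_I\big(\|\bu_t\|_{L^2(\omega_1)}+\|\bu\|_{H^2(\omega_1)}\big)\leq N\delta^{-1}(QA)^{1/2}.
\]
Lemma \ref{cylinder} now yields $\|\bu(t_2)\|_{L^2(\Omega)}\leq Ne^{N/\delta}W^{\vartheta/2}A^{1-\vartheta/2}$. By Young's inequality, there is $c=c(\Omega,\omega,\vr)>0$ such that
\begin{equation}\label{telescope}
e^{-c/\delta}\|\bu(t_2)\|_{L^2(\Omega)}-e^{-(c+1)/\delta}\|\bu(t_1)\|_{L^2(\Omega)}\leq NW.
\end{equation}

Let $\ell\in(0,T)$ be a density point of $E$, and let $q=c/(c+1)$. Set $\ell_k=\ell+q^k(\ell_0-\ell)$ and $\delta_k=\ell_k-\ell_{k+1}$. If $\ell_0>\ell$ is close enough to $\ell$, then \eqref{telescope} applies to every interval $(\ell_{k+1},\ell_k)$. Since $(c+1)/\delta_k=c/\delta_{k+1}$, summation over $k$ gives
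\[
\|\bu(T)\|_{L^2(\Omega)}\leq N\|\bu(\ell_0)\|_{L^2(\Omega)}\leq Ne^{c/\delta_0}\int_E\|\bu\|_{L^2(\omega)}\,dt.
\]
When $E=(0,T)$ and $T\leq1$, we may take $\ell=0$ and $\ell_0=T$, so that $\delta_0=(1-q)T$.
\end{proof}

\section{Applications}

Let $S(t)$ be the semigroup of \eqref{stokes} on $L^2_\sigma(\Omega)$. It is self-adjoint for $(\bu,\bv)_\vr=\int_\Omega\vr\,\bu\cdot\bv\,dx$. Define $\mathbf{B}:L^2(\omega)\to L^2_\sigma(\Omega)$ by $(\mathbf{B}\mathbf{f},\bv)_\vr=\int_\omega\mathbf{f}\cdot\bv\,dx$. With the force $\chi_\omega\mathbf{f}$ on the right of the momentum equation, the state is
\[
\bu(t)=S(t)\bu_0+\int_0^tS(t-s)\mathbf{B}\mathbf{f}(s)\,ds.
\]

\subsection{Failure of Control by One Impulse}

An impulse $\mathbf{f}\in L^2(\omega)$ applied at a time $t_0\in(0,T)$ produces the state
\[
\bu(T)=S(T)\bu_0+S(T-t_0)\mathbf{B}\mathbf{f}.
\]
Whenever \eqref{onetime} holds, these states are dense in $L^2_\sigma(\Omega)$ by duality; compare \cite{PWX}.

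\begin{corollary}
Let $\omega$, $\vr$ and $\bv$ be as in Theorem \ref{dense}, and let $\bu_0=\bv$. For all $0<t_0<T$,
\[
\inf_{\mathbf{f}\in L^2(\omega)}\|S(T)\bu_0+S(T-t_0)\mathbf{B}\mathbf{f}\|_{L^2(\Omega)}>0.
\]
\end{corollary}
\begin{proof}
Since $\bv$ is a finite sum of eigenfields, $\bv=S(T-t_0)\mathbf{z}$ for some $\mathbf{z}$. For every $\mathbf{f}$,
\[
(\bu(T),\mathbf{z})_\vr=(\bv,S(t_0)\bv)_\vr+\int_\omega\mathbf{f}\cdot\bv\,dx=(\bv,S(t_0)\bv)_\vr.
\]
The last number is positive and independent of $\mathbf{f}$.
\end{proof}

\subsection{Null Controllability and the Bang-bang Property}

Fix $\bu_0\in L^2_\sigma(\Omega)\setminus\{0\}$. As in \cite{LZ}, consider two ways of steering $\bu_0$ to zero. Problem $(NP)_T$ fixes the time $T$ and minimizes $M=\|\mathbf{f}\|_{L^\infty(0,T;L^2(\omega))}$. Problem $(TP)^M$ fixes a bound $M>0$ for this norm and minimizes $T$.

\begin{corollary}
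Under the hypotheses of Theorem \ref{positive}, every initial state $\bu_0$ can be steered to zero at time $T$ by a control that vanishes for $t\notin E$ and has norm at most $N\|\bu_0\|_{L^2(\Omega)}$. Every optimal control for $(NP)_T$ or $(TP)^M$ satisfies $\|\mathbf{f}(t)\|_{L^2(\omega)}=M$ for a.e. $t\in(0,T)$. Each problem has at most one optimal control on $(0,T)$.
\end{corollary}
\begin{proof}
We follow \cite[Section 4]{LZ}. By Theorem \ref{positive}, the functional
\[
\chi_E\,\big(S(T-\cdot)\mathbf{z}\big)|_\omega\longmapsto-(\bu_0,S(T)\mathbf{z})_\vr,\qquad\mathbf{z}\in L^2_\sigma(\Omega),
\]
is well defined on a subspace of $L^1(0,T;L^2(\omega))$, with norm at most $N\|\bu_0\|_{L^2(\Omega)}$. A Hahn--Banach extension is represented by some $\mathbf{g}\in L^\infty(0,T;L^2(\omega))$. Then $\chi_E\mathbf{g}$ is the required control.

Suppose that an optimal control satisfies $\|\mathbf{f}(t)\|_{L^2(\omega)}\leq M-\varepsilon$ on a set $E$ of positive measure. Take $\chi_E\mathbf{g}$ as above. For small $\kappa>0$, the null control $\mathbf{f}_1=(1-\kappa)\mathbf{f}+\kappa\chi_E\mathbf{g}$ has norm less than $M$. This is a contradiction for $(NP)_T$.

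For $(TP)^M$, let $\bu_1$ be the state driven by $\mathbf{f}_1$. Add to $\mathbf{f}_1(\cdot+s)$ a null control on $(0,T/2)$ for $\bu_0-\bu_1(s)$, whose norm tends to zero with $s$. For small $s>0$, the sum is admissible and steers $\bu_0$ to zero at time $T-s$. This is again a contradiction.

Uniqueness follows by applying the bang-bang property to the mean of two optimal controls.
\end{proof}

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{sums}]
In two dimensions, multiplication by an $H^k$ function with $k\geq2$ is bounded on $H^i$ for $0\leq i\leq k$. Hence $M_\vr$ maps $X^j$ continuously into $H^{-1}(\Omega)\cap H^{j-2}_{loc}(\Omega)$ for $1\leq j\leq m+1$, with bounds controlled by $\|\vr\|_{H^m}$. The first claim follows from \eqref{interior}. Iterating it in the identity $\phi_j=\lambda_jK_\vr\phi_j$ gives $\mathcal{S}_\vr\subset X^{m+3}$.

The space $C_c^\infty(\Omega)$ is dense in every $X^j$. Indeed, let $\phi\in X^j$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near a given compact set. Mollify $\chi\phi$ and add $(1-\chi)\varphi_n$, where $\varphi_n\in C_c^\infty(\Omega)$ tends to $\phi$ in $H^1_0(\Omega)$.

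Next, $C_c^\infty(\Omega)\subset K_\vr(X^{m+1})$. To see this, let $\psi\in C_c^\infty(\Omega)$ and $\phi=M_\vr^{-1}\Delta^2\psi$. Then $K_\vr\phi=\psi$ and
\[
-\Delta\phi=\vr^{-1}\Delta^2\psi+\vr^{-1}\nabla\vr\cdot\nabla\phi.
\]
Since $\vr^{-1}\nabla\vr\in H^{m-1}(\Omega)$, repeated use of interior regularity gives $\phi\in X^{m+1}$.

Thus $K_\vr:X^j\to X^{j+1}$ is continuous with dense range for $1\leq j\leq m+1$. The space $\mathcal{S}_\vr$ is dense in $X^1$, and $K_\vr\mathcal{S}_\vr=\mathcal{S}_\vr$. By induction, it is dense in $X^{m+2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{hlemma}]
Modify $\vr_0$ away from $\overline\Omega$ so that it remains smooth and positive and equals $1$ outside a disc. By the Lax--Milgram theorem, there is $v$ with $\nabla v\in L^2(\mathbb{R}^2)$ and
\[
\dv(\vr_0\nabla v)=-\p_1(\vr_0-1).
\]
Then $h=x_1+v$ is smooth and solves $\dv(\vr_0\nabla h)=0$. Near infinity, $\nabla v$ is harmonic and square integrable. So $\nabla v$ and all its derivatives tend to zero at infinity.

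We now use the similarity principle of Bers and Vekua. The function $f=\p_1h-i\p_2h$ satisfies
\[
\p_{\bar z}f=\tfrac12\Delta h=-\tfrac12\nabla\log\vr_0\cdot\nabla h.
\]
Hence $\p_{\bar z}f=qf$ for a bounded function $q$ with compact support. The function $w=(\pi z)^{-1}*q$ is continuous, belongs to $H^1_{loc}$, tends to zero at infinity, and satisfies $\p_{\bar z}w=q$. Therefore $fe^{-w}$ is entire and tends to $1$ at infinity. By Liouville's theorem $f=e^w$, so $|\nabla h|\geq e^{-\|w\|_\infty}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{weighted}]
Let $A=\nabla^2\theta-\frac12(\Delta\theta)I$ and
\[
\mathbf{W}=\Delta\theta\,\nabla\theta-\nabla^2\theta\,\nabla\theta=\tfrac12\nabla|\nabla\theta|^2-2A\nabla\theta.
\]
Then $\dv\mathbf{W}=\frac12|\Delta\theta|^2-|A|^2$. Since $\theta=0$ on $\p\Omega$, we have $\mathbf{W}\cdot\bn=k_\Omega|\nabla\theta|^2$ there. Multiplying $\dv\mathbf{W}$ by $e^{2\Phi}$ and integrating by parts twice, we obtain
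\begin{align*}
\frac12\int_\Omega e^{2\Phi}|\Delta\theta|^2
={}&\int_\Omega e^{2\Phi}\Delta\Phi\,|\nabla\theta|^2+\int_{\p\Omega}e^{2\Phi}(k_\Omega-\p_n\Phi)|\nabla\theta|^2\\
&+\int_\Omega e^{2\Phi}\big(|A|^2+4A\nabla\theta\cdot\nabla\Phi+2|\nabla\Phi|^2|\nabla\theta|^2\big).
\end{align*}
The $2\times2$ matrix $A$ is symmetric and trace-free, so $|A\nabla\theta|=|A||\nabla\theta|/\sqrt2$. The last bracket is therefore at least $(|A|-\sqrt2\,|\nabla\Phi||\nabla\theta|)^2\geq0$.
\end{proof}

\end{document}
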